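# Limits of Upload Cost Reduction for Triangle Counting under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing and subsampling shorten the messages needed to count triangles under edge local differential privacy, but they increase the variance. We show that such an increase is unavoidable. Consider $R$-round mechanisms with pure privacy budget $\varepsilon\le 1$, on $n$-node graphs of maximum degree $d$ in which any two nodes have at most 50 common neighbors, where $C\log n\le d\le (n/R)^{1/5}$. If users upload $U\ge1$ bits on average, the worst-case mean squared error is $\Omega\big(nd^2(1+d/U)/\log^4(2R)\big)$. This holds with unlimited download, public randomness, biased estimators, and reports from both endpoints of every edge. For fixed $\varepsilon$, constant $R\ge2$, and $U$ above an absolute constant, a two-round mechanism with public hash functions matches the bound up to a constant factor. On these graphs, mean squared error $O(nd^2)$ is attainable under a fixed privacy budget alone, and also with $O(\log n)$ bits and no privacy. The loss therefore comes from combining the two constraints.

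## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits what a published result reveals about any one record. In *local differential privacy* (Kasiviswanathan et al., 2011), nobody is trusted with the raw data, so every user randomizes her own messages. The usual version for social networks is *edge local differential privacy* (Qin et al., 2017). Each user is a node, and her messages must hide every single entry of her adjacency list.

Triangle counting is a central test for this model, because no user sees a whole triangle. Imola et al. (2021) approach it in two rounds. Users first publish noisy adjacency lists, and each user then estimates the number of edges among her true neighbors. This is accurate, but the messages are long.

Several works reduce the communication (Imola et al., 2022; Guo et al., 2025; Hillebrand et al., 2025). In the group randomized response (GroupRR) of Hillebrand et al. (2025), a user hashes her adjacency vector into groups of size $s$ and reports one secretly sampled entry per group. On graphs of maximum degree $d$, the stated upload cost is $O((d/s+n/s^2)\log n)$, and the stated variance grows by a factor of $s$.

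This leaves open whether the factor $s$ is necessary. A triangle count is a single number, so users need not publish their lists at all. With enough interaction, they might spend their few bits only on what matters for the count.

### 1.1 Our Contributions

Let $\mathcal G_{n,d}$ be the class of $n$-node graphs of maximum degree at most $d$ in which any two nodes have at most 50 common neighbors. Our lower bounds assume pure privacy with $\varepsilon\le1$, an average upload of $U\ge1$ bits, and $C_0\log n\le d\le(n/R)^{1/5}$. Here $R$ is the number of rounds and $C_0$ is an absolute constant.

Our main result, Theorem 3, is that every such mechanism has mean squared error
$$\Omega\!\left(\frac{nd^2\,(1+d/U)}{\log^4(2R)}\right)$$
on some graph of $\mathcal G_{n,d}$. For a constant number of rounds, cutting the upload to $d/s$ bits thus multiplies the squared error by $\Omega(s)$. Using as many as $n/d^5$ rounds can recover only a polylogarithmic factor.

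Theorem 1 gives a matching two-round mechanism for fixed $\varepsilon$ and for $U$ above an absolute constant. Hence, in this range, the term $n/s^2$ and the logarithm can be removed from the upload cost of GroupRR, while the term $d/s$ cannot be lowered.

Theorem 4 bounds what amplification by subsampling can achieve. Suppose users may publish messages of any length about a secret sample of rate $1/s$, followed by $U$ bits about their whole lists. Under the same assumptions, the mean squared error is still $\Omega(nd^2\min\{s/\varepsilon,d/U\}/\log^4(2R))$.

There are two obstacles to the lower bound. First, $O(\log n)$ bits suffice without privacy (Example 1), so an argument about communication alone cannot work. Second, every edge is known to two users, so the lists are not independent given the transcript.

We plant one triangle in a sparse random graph and bound its squared effect on the transcript in three stages. Up to powers of $\log(2R)$, the effect is at most of order $U/d$ when two of its edges are given, $U/d^2$ when one is given, and $U/(nd^3)$ when none is given. Both gains come from splitting the random graph into two exchangeable layers and revealing one of them in the analysis. The revealed layer predicts the statistics that the users are about to report.

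### 1.2 Related Works

Eden et al. (2023) prove that interactive triangle counting has additive error $\Omega(n^{3/2}/\varepsilon)$. Chen and Peng (2026) determine the optimal additive error for maximum degree $d$ and fixed $\varepsilon$ to be $\tilde\Theta(\sqrt n\,d)$. Neither lower bound depends on the communication. In our range of parameters, Theorem 3 raises the latter bound by a factor of $\tilde\Omega(\sqrt{d/U})$, and shows that the accuracy of Chen and Peng requires $\tilde\Omega(d)$ uploaded bits per user. We know of no earlier lower bound relating upload and error for this problem.

For mean and frequency estimation on tabular data, Chen et al. (2020) show that the stricter of the privacy and communication constraints determines the error. Triangle counting behaves differently. Without privacy, Chen and Grossman (2019) prove broadcast lower bounds for directed random graphs, where the users' inputs are independent.

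Our mechanism combines the counting step of Imola et al. (2021) with a one-bit version of the private count sketch of Zhou et al. (2022), which builds on Charikar et al. (2002). The lower bound borrows the signed triangle statistic (Bubeck et al., 2016), the cavity method and Bethe approximation (Mézard and Montanari, 2009), and the idea of revealing a random part of the input to reduce correlations (Montanari, 2008). Every approximation that we use is proved below.

## 2 Preliminaries

We write $T(G)$, $S_2$ and $C_4$ for the numbers of triangles, two-stars and four-cycles of $G$. The set of edges of $F$ at a node $v$ is $F_v$. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$, and "bounded" means bounded by an absolute constant. For a random variable, $\|X\|=(\mathbb E X^2)^{1/2}$.

### 2.1 Edge Local Differential Privacy

A mechanism has a public random string and $R$ rounds. In each round, every user $v$ sends a message. It may depend on her whole list $G_v$, the public string, all messages of earlier rounds, and private coins that she can keep between rounds. The server computes its estimate from the transcript $\pi$ and the public string.

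Fix the public string. For a prefix $\pi'$ of the transcript, let $f_v(\pi';x)$ be the probability that $v$, holding the list $x$ and shown the other users' messages in $\pi'$, sends her own messages in $\pi'$. Then
$$\Pr[\pi'\mid G]=\prod_v f_v(\pi';G_v).\tag{1}$$

**Definition 1.** A mechanism is *$\varepsilon$-edge locally differentially private* if $f_v(\pi';x)\le e^\varepsilon f_v(\pi';x')$ for every public string, user and prefix, and all lists $x,x'$ that differ in one edge.

This includes any adaptive sequence of local randomizers whose budgets sum to at most $\varepsilon$ for each user. We assume $0<\varepsilon\le1$ throughout.

### 2.2 Communication Cost

Each message belongs to a prefix-free set of bit strings, which may depend on the public string and on earlier rounds.

**Definition 2.** A mechanism has *upload cost* at most $U$ if the expected total length of the messages is at most $nU$ on every $G\in\mathcal G_{n,d}$.

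Downloads and public randomness are free.

### 2.3 Basic Inequalities

We use the Efron–Stein inequality (Efron and Stein, 1981). If $X$ is a function of independent variables and $X^{(i)}$ is obtained by resampling the $i$-th one, then $\operatorname{Var}X\le\frac12\sum_i\|X-X^{(i)}\|^2$.

Let $\ell=\log_2(2R)$. For a sequence $X=(X_0,\dots,X_{3R})$, define the norm $[X]$ by
$$[X]^2=\|X_0\|^2+\max_{t_0<t_1<\cdots}\ \sum_i\|X_{t_{i+1}}-X_{t_i}\|^2 .$$
For a martingale, $[X]=\|X_{3R}\|$. The next lemma is the classical dyadic argument of Rademacher and Menshov.

**Lemma 1.** *Let $\mathbb E_t$ be the conditional expectations of a filtration. For any sequence $X$, adapted or not,*
$$\sum_t\|(\mathbb E_{t+1}-\mathbb E_t)X_t\|^2\lesssim\ell^2[X]^2\qquad\text{and}\qquad[(\mathbb E_tX_t)_t]\lesssim\ell\,[X].$$

*Proof.* Let $t(j)$ be $t$ rounded down to a multiple of $2^j$. Then $X_t=X_0+\sum_j(X_{t(j)}-X_{t(j+1)})$, with $O(\ell)$ terms. On a block $i2^j\le t<(i+1)2^j$, the $j$-th term is zero for even $i$, and equals $X_{i2^j}-X_{(i-1)2^j}$ for odd $i$. The operators $\mathbb E_{t+1}-\mathbb E_t$ are mutually orthogonal projections. By Bessel's inequality on each block, the $j$-th term contributes a sum of squares of at most $[X]^2$, and so does $X_0$. The triangle inequality gives the first claim.

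For the second claim, write $\mathbb E_{t'}X_{t'}-\mathbb E_tX_t=\mathbb E_{t'}(X_{t'}-X_t)+(\mathbb E_{t'}-\mathbb E_t)X_t$, and apply the first claim along any subsequence of times. ∎

## 3 Previous Mechanism

The two-round approach obtains an unbiased estimate $\tilde a_{jl}$ of every adjacency bit. User $i$ then releases a noisy version of the sum of $\tilde a_{jl}$ over pairs of her neighbors. There is one term per two-star, so estimates with variance $s$ contribute about $sS_2$ to the total variance.

GroupRR obtains its estimates from a secret sample of rate $1/s$. For fixed $\varepsilon$, Hillebrand et al. (2025, Theorem 7) state the variance bound $O(s(S_2+C_4+\frac snW_4))$ before the final noise, where $W_4$ counts walks of length four. On $\mathcal G_{n,d}$ with $s\le d\le n^{1/5}$, this reads $O(snd^2)$. We use this bound only for comparison.

## 4 Our Mechanism: Group Signs

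This section gives the upper bound. Its parameter is the number $k\ge2$ of groups, and we assume $d\ge2$.

### 4.1 Group Sign Step

User $j$ keeps the set $N_j$ of her first $d$ neighbors, or all of them if she has fewer. She pads it with the first $d-|N_j|$ of $d$ dummy items to obtain a set $X_j$ of size $d$. The public string provides independent, fully random functions $h_j$ and $\sigma_j$, with values in $\{1,\dots,k\}$ and $\{\pm1\}$. She sends the $k$ bits
$$y_{j,g}=\operatorname{sign}\big(B_{j,g}+\mathrm{Lap}(4/\varepsilon)\big),\qquad B_{j,g}=\sum_{x\in X_j:\ h_j(x)=g}\sigma_j(x).$$
Everyone can compute $z_j(x)=\sigma_j(x)\,y_{j,h_j(x)}$ for any item $x$.

**Lemma 2.** *There is a number $\gamma\ge\frac14(d/k+32/\varepsilon^2)^{-1/2}$, depending only on $d,k,\varepsilon$, such that $\mathbb Ez_j(x)=\gamma\,\mathbf 1[x\in X_j]$. The covariance matrix of $(z_j(x))_x$ has bounded operator norm.*

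*Proof.* For $x\notin X_j$, the value $z_j(x)$ is a fair sign independent of the other values. For $x\in X_j$, its mean is $\gamma=\Pr[|Z|<1]$, where $Z$ is the Laplace noise plus the contributions of the other $d-1$ items to one group.

The variable $Z$ is symmetric and has variance at most $\nu=d/k+32/\varepsilon^2$. Since $k\ge2$, its characteristic function is nonnegative, so its density is largest at zero. By Chebyshev's inequality, this largest value is at least $3/(16\sqrt\nu)$. The logarithm of the density is $\varepsilon/4$-Lipschitz, which gives $\gamma\ge1/(4\sqrt\nu)$.

Next, $\sum_{x\in X_j}z_j(x)=\sum_gB_{j,g}y_{j,g}$. Given $h_j$ and $\sigma_j$, its variance is at most $\sum_gB_{j,g}^2$, which has mean $d$. Its conditional mean is $\sum_g\psi(B_{j,g})$, where $\psi(u)=|u|(1-e^{-\varepsilon|u|/4})$ is 2-Lipschitz. By the Efron–Stein inequality, the total variance is $O(d)$. The variables $z_j(x)$, $x\in X_j$, are exchangeable. Their covariance matrix therefore has a bounded eigenvalue on the constant vector, and its other $d-1$ eigenvalues are equal and at most $d/(d-1)$. ∎

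### 4.2 Counting Step

User $i$ computes $t_i=\sum z_j(l)$ over all $j<l$ in $N_i$. She rounds $\varepsilon t_i/(4d)+\mathrm{Lap}(1)$ to an adjacent integer $m_i$, randomly and without bias, and sends $m_i$ in signed unary. The server outputs $\frac{4d}{3\gamma\varepsilon}\sum_im_i$.

**Theorem 1.** *The mechanism is $\varepsilon$-edge locally differentially private. On $\mathcal G_{n,d}$, it is unbiased, has upload cost $k+O(1)$, and has variance*
$$O\!\left(\frac{nd^2}{\varepsilon^2}\Big(\frac dk+\frac1{\varepsilon^2}\Big)\right).$$

*Proof.* Changing one edge replaces at most one item of $X_j$, and changes $t_i$ by at most $2d$. Each step therefore uses budget $\varepsilon/2$.

Let $c_{jl}$ be the number of common neighbors of $j$ and $l$. Then $\sum_it_i=\sum_{j<l}c_{jl}z_j(l)$. By Lemma 2 and independence across $j$, this sum has mean $3\gamma T(G)$ and variance $O(\sum c_{jl}^2)=O(nd^2)$. Noise and rounding add $O(n)$ to the variance of $\sum_im_i$. The output thus has variance $O(nd^2/(\gamma\varepsilon)^2)$.

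Finally, $t_i$ has mean between $0$ and $25d$ and variance $O(d^2)$. Hence $\mathbb E|m_i|=O(1)$. ∎

## 5 Theoretical Analysis of an Arbitrary Mechanism

We now bound the effect of one random triangle on the transcript of any $\varepsilon$-edge locally differentially private mechanism. In this section, $d\ge20$ and $Rd^5\le n$. Put
$$N=\lfloor n/6\rfloor,\qquad D=d/20,\qquad p=D/N,\qquad \eta=D^2/N,$$
so that $R\eta\le D^{-3}$. We write $X\approx Y$ when $\|X-Y\|^2\lesssim\eta$.

### 5.1 Random Graph and Likelihood Ratios

Take three parts $V_1,V_2,V_3$ with $2N$ nodes each. The remaining nodes are isolated, and we count their coins as part of the public string. Fix the public string and a tripartite graph $G^0$ on these parts.

For every pair $e$ of nodes from different parts, draw two independent Bernoulli($p$) *layer variables* $A^1_e$ and $A^2_e$. The input $G$ consists of $G^0$ and all pairs with $A_e^1+A_e^2>0$. We write $\deg v$ for the number of such pairs at $v$. The information per edge is measured by
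$$\iota=\frac1D+\min\Big\{1,\frac{I(G;\pi)}{ND}\Big\}.$$
Note that $R\eta\le\iota/D^2$.

Split each round into three *steps*, in which $V_1$, $V_2$ and $V_3$ speak in turn. Let $\pi_t$ be the transcript after $t\le3R$ steps.

For the analysis only, match the nodes of each part into $N$ pairs of *twins*. In each pair, an independent fair coin makes one twin *active* and the other *passive*. Let $\mathcal P_t$ be generated by $\pi_t$, these coins, and all layer variables with a passive endpoint. Let $\mathcal P_t^v$ also contain the first-layer variables at $v$.

We name an active node by its pair of twins. The letters $a,b,c$ denote active nodes from the three parts, in any order of the parts, and $\Delta=\{ab,ac,bc\}$. The symbol $\operatorname{avg}$ averages over the $N$ choices for each indicated node.

For $F\subseteq\Delta$, define
$$r_{v,t}(F)=\frac{f_v(\pi_t;G_v\cup F_v)}{f_v(\pi_t;G_v)},\qquad L_t(F)=r_{a,t}(F)\,r_{b,t}(F)\,r_{c,t}(F),$$
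$$\bar L_t(F)=\mathbb E[L_t(F)\mid\mathcal P_t],\qquad \bar L^b_t(F)=\mathbb E[L_t(F)\mid\mathcal P^b_t].$$
By privacy, all these quantities lie in $[e^{-6},e^6]$. Let $\mathbb P^F$ and $\mathbb E^F$ refer to the experiment in which the mechanism runs on $G\cup F$. We use four elementary properties.

**(P1)** By (1), $L_t(F)$ is the density of $\mathbb P^F$ up to time $t$. It is therefore a martingale given the layers and the twin coins, and norms under $\mathbb P$ and $\mathbb P^F$ agree up to constant factors. Given the layers, the coins and $\pi_t$, the messages of the next step are independent. The message of $v$ can be generated from $\pi_t$, $G_v$ and fresh randomness.

**(P2)** Let $\mathcal F$ be generated by $\pi_t$, the twin coins, and layer variables other than $A^2_e$, $e\in F$. Then
$$\mathbb E[L_t(F)\mid\mathcal F]=\mathbb E\Big[\prod_{e\in F}A_e^2/p\ \Big|\ \mathcal F\Big].$$
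Indeed, conditioning on $A^2_e=1$ for all $e\in F$ has the same effect as adding $F$ to the input.

**(P3)** Given any prefix of the transcript, the twin coins and all other layer variables, a layer variable equals one with probability at most $e^2p$.

**(P4)** Suppose that a distribution is reweighted by a factor that is bounded above and below and equals one outside an event of probability $O(p)$. Then it moves by $O(p)$ in total variation.

These properties also hold for prefixes that end inside a step. They hold under $\mathbb P^{ab}$ as well, with $L_t(F\cup ab)/L_t(ab)$ in place of $L_t(F)$.

### 5.2 Averaging over an Adjacency List

The two lemmas of this subsection take the place of independence between the lists.

Let $v$ be active, and let $B$ be a set of at most two other active nodes. Let $\mathcal C_t(v,B)$ be generated by $\mathcal P_t$ and all layer variables, except those joining $v$ to active nodes outside $B$. Let $\mathcal C_t^\star(v,B)$ also contain the first-layer variables at $v$. We call the excluded variables *hidden*.

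**Lemma 3.** *For each $t$, there are a $\mathcal P_t$-measurable $\hat r_v(F)$ and a $\mathcal P_t^v$-measurable $\hat r_v^\star(F)$ in $[e^{-2},e^2]$, depending on $F$ only through $F_v$, such that for every $B$,*
$$\mathbb E[r_{v,t}(F)\mid\mathcal C_t(v,B)]\approx\hat r_v(F),\qquad \mathbb E[r_{v,t}(F)\mid\mathcal C^\star_t(v,B)]\approx\hat r^\star_v(F).$$

*Proof.* We omit $\pi_t$ from the notation. In the first case, let $q=1-(1-p)^2$ and call both layers free. In the second case, let $q=p$ and call only the second layer free.

Let $x_0$ be the list of $v$ after the free layers between $v$ and all active nodes are set to zero. For a node $w$ in another part, let $G_w^-$ be the list of $w$ after the free layers of $vw$ are set to zero, and put $h_w=f_w(G_w^-\cup vw)/f_w(G_w^-)$.

For a set $W$ of nodes from the other parts, let $\mu_W$ be the distribution on $x\subseteq\{vw:w\in W\}$ with
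$$\mu_W(x)\ \propto\ f_v(x_0\cup x)\prod_{vw\in x}\frac{q\,h_w}{1-q},\qquad\text{and let}\qquad\Phi(W)=\mathbb E_{x\sim\mu_W}\frac{f_v(x_0\cup x\cup F_v)}{f_v(x_0\cup x)} .$$
By privacy, $\mu_W(vw\in x)=O(p)$. Removing $w$ from $W$ amounts to conditioning on $vw\notin x$. Hence
$$|\Phi(W)-\Phi(W')|\lesssim p\,|W\mathbin{\triangle}W'|.\tag{2}$$

By (1), the conditional expectation in the lemma is $\Phi(\text{active nodes}\setminus B)$, computed with the edges from $v$ to $B$ added to $x_0$. This addition changes $x_0$ with probability $O(p)=O(\eta)$, so we may ignore it. We define the estimate to be $\Phi(\text{passive nodes})$. It has the required measurability because the lists of passive nodes are known.

Now fix the layers and $\pi_t$. Also fix the coins of the twin pairs that contain $v$, an endpoint of $F_v$, a node of $B$, or a layer neighbor of $v$. This determines $\Phi$, and the remaining coins are independent and fair. Let $W$ and $W'$ be the active and passive members of the remaining pairs in the other parts. They have the same distribution, so (2) and the Efron–Stein inequality give
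$$\mathbb E(\Phi(W)-\Phi(W'))^2\le4\operatorname{Var}\Phi(W)\lesssim Np^2=\eta.$$
By (2), the fixed pairs add $O(p^2\,\mathbb E(\deg v+1)^2)=O(\eta^2)$. ∎

We use Lemma 3 as a replacement rule. If $\kappa$ is bounded and $\mathcal C_t(v,B)$-measurable and $\mathcal F\subseteq\mathcal C_t(v,B)$, then
$$\mathbb E[\kappa\,r_{v,t}(F)\mid\mathcal F]\approx\mathbb E[\kappa\,\hat r_v(F)\mid\mathcal F].\tag{3}$$
The same holds with stars. By (P1), both $\kappa$ and $\mathcal F$ may also involve the message sent in step $t+1$ by a node of $B$. Applying (3) to $a,b,c$ in turn, with the other two nodes as $B$, gives
$$\bar L_t(F)\approx\hat r_a(F)\hat r_b(F)\hat r_c(F),\qquad \bar L^b_t(F)\approx\hat r_a(F)\hat r^\star_b(F)\hat r_c(F).\tag{4}$$

Inside an average over a part, the replacement needs no conditional expectation.

**Lemma 4.** *Let $v$ range over the active nodes of one part, and let $B$ consist of at most two active nodes outside that part. For each $v$, let $F^v$ be a subset of a given active triangle through $v$. Let $\kappa_v$ be a bounded function of $\mathcal P_t$, the layer variables at $B$, and independent randomness. Then*
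$$\operatorname{avg}_v\kappa_v\,r_{v,t}(F^v)\approx\operatorname{avg}_v\kappa_v\,\hat r_v(F^v).$$

*Proof.* Put $u_v=r_{v,t}(F^v)-\hat r_v(F^v)$ and $g_v=\mathbb E[u_v\mid\mathcal C_t(v,B)]$, so that $g_v\approx0$. Expand the square of $\operatorname{avg}_v\kappa_vu_v$. The diagonal contributes $O(1/N)$.

Two nodes $v\ne v'$ of the same part share no layer variable, so
$$\mathbb E[\kappa_v\kappa_{v'}u_vu_{v'}]=\mathbb E[\kappa_v\kappa_{v'}g_vu_{v'}].$$
Let $g'_v$ be $g_v$ evaluated with the variables hidden from $\mathcal C_t(v',B)$ set to zero. This changes at most $\deg v'$ of the factors $h_w$ in the proof of Lemma 3. By (P4), $\|g_v-g'_v\|\lesssim pD=\eta$. Since $g_v'$ is $\mathcal C_t(v',B)$-measurable, the expectation above equals $\mathbb E[\kappa_v\kappa_{v'}g'_vg_{v'}]+O(\eta)$. This is $O(\eta)$ by the Cauchy–Schwarz inequality. ∎

### 5.3 Effect of One Edge

The following quantities measure the effect of adding $bc$ when $ab$ and $ac$ are present:
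$$w_t(a;bc)=\frac{\bar L_t(\Delta)}{\bar L_t(ab,ac)}-1,\qquad w^b_t(a;bc)=\frac{\bar L^b_t(\Delta)}{\bar L^b_t(ab,ac)}-1 .$$
The next lemma is the only place in this section where $I(G;\pi)$ is used directly.

**Lemma 5.** $\operatorname{avg}_{a,b,c}\big([w(a;bc)]^2+[w^b(a;bc)]^2\big)\lesssim\iota$.

*Proof.* Both sequences are martingales under $\mathbb P^{\{ab,ac\}}$, since they are likelihood ratios minus one. By (P1), it suffices to bound their norms at time $3R$, which we omit from the notation. Call a quantity *small* if its squared norm, averaged over $a,b,c$, is $O(\iota)$.

For a pair $e$ of active nodes from different parts, let $\theta_e=\mathbb E[L(e)\mid\mathcal P_{3R},A^1]$. By (P2), $p\theta_e$ is the posterior probability that $A_e^2=1$. These bits are independent given $\mathcal P_0$ and $A^1$, so
$$\sum_e\mathbb E\,\mathrm{kl}(p\theta_e\,\|\,p)\le I(A^2;\pi\mid\mathcal P_0,A^1)\le I(G;\pi).$$
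The binary divergence satisfies $\mathrm{kl}(x\|p)\ge(x-p)^2/(2\max\{x,p\})$, and $\theta_e$ is bounded. Thus $\theta_{bc}-1$ is small. By Jensen's inequality, so are $\bar L(bc)-1$ and $\bar L^b(bc)-1$.

The ratio $\bar L^b(ab,bc)/\bar L^b(ab)$ is the function $\bar L^b(bc)$ evaluated at $A^1_{ab}=1$. Therefore
$$\operatorname{avg}_a\mathbb E^{ab}\Big(\frac{\bar L^b(ab,bc)}{\bar L^b(ab)}-1\Big)^2=\mathbb E\big[K\,(\bar L^b(bc)-1)^2\big],\qquad K=\operatorname{avg}_aA^1_{ab}/p.$$
We have $K\le2+(K-1)^2$ and $\|K-1\|^2\le1/D$. So $\bar L^b(ab,bc)-\bar L^b(ab)$ is small. Its conditional expectation $\bar L(ab,bc)-\bar L(ab)$ is then small, and by symmetry so is $\bar L(ac,bc)-\bar L(ac)$.

Finally, substituting (4) on both sides shows that
$$1+w^b(a;bc)\approx\frac{\bar L^b(ab,bc)}{\bar L^b(ab)}\cdot\frac{\bar L(ac,bc)}{\bar L(ac)}\cdot\frac1{\bar L(bc)},$$
and the same holds without the superscripts. Each factor is bounded and differs from one by a small quantity. ∎

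### 5.4 Effect of Two Edges

We next suppose that only $ab$ is present. Define
$$y_t(c)=1-\frac{\bar L_t(\Delta)}{\bar L_t(ab)}+w_t(a;bc)\frac{A^2_{ac}}p+w_t(b;ac)\frac{A^2_{bc}}p,\qquad Y_t(ab)=\operatorname{avg}_cy_t(c).$$
Averaging over $c$ gains a factor of $D$.

**Lemma 6.** $\operatorname{avg}_{a,b}[Y(ab)]^2\lesssim\ell^2\iota/D$.

*Proof.* Fix $a$ and $b$. Let $\mathcal H_t$ be generated by $\mathcal P_t$ and all layer variables, except the second-layer variables joining $a$ or $b$ to active nodes. Put
$$\Lambda_t=\operatorname{avg}_c\frac{L_t(\Delta)-L_t(ab,ac)-L_t(ab,bc)+L_t(ab)}{L_t(ab)},\qquad Z_t=\mathbb E^{ab}[\Lambda_t\mid\mathcal H_t].$$
Both are martingales under $\mathbb P^{ab}$ and start at zero. Also put
$$Y_t^a=\operatorname{avg}_c\Big(w_t(a;bc)\frac{A^2_{ac}}p+1-\frac{\bar L_t(ab,bc)}{\bar L_t(ab)}\Big),\qquad X_t^a=\operatorname{avg}_c\,w_t(a;bc)\frac{A^2_{ac}-A^1_{ac}}p .$$
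Define $\tilde Y^a_t$ and $\tilde X^a_t$ in the same way from $w^b$ and $\bar L^b$. The difference $Y_t^a-X_t^a$ is $\mathcal P_t^a$-measurable, and $\tilde Y_t^a-\tilde X_t^a$ is $\mathcal H_t$-measurable.

*Step 1: exchanging the layers.* Swapping $A^1_{ac}$ and $A^2_{ac}$ for one $c$ preserves the joint distribution and fixes all the weights $w_t$ and $w_t^b$. The terms for different $c$ are therefore orthogonal. By (P3),
$$\|X^a_{t'}-X^a_t\|^2\lesssim D^{-1}\operatorname{avg}_c\|w_{t'}(a;bc)-w_t(a;bc)\|^2,$$
and likewise for $\tilde X^a$. Lemma 5 gives
$$\operatorname{avg}_{a,b}\big([X^a]^2+[\tilde X^a]^2\big)\lesssim\iota/D.\tag{5}$$

*Step 2: linearization.* Let the index $u$ refer either to $\pi_t$ or, if $a$ speaks in step $t+1$, to $\pi_t$ followed by her message alone. We claim that
$$Z_u\approx\mathbb E^{ab}[\tilde Y^a_t\mid\mathcal H_u],\qquad \mathbb E^{ab}[\Lambda_t\mid\mathcal P_t^a]\approx\mathbb E^{ab}[Y^a_t\mid\mathcal P^a_t].\tag{6}$$

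In the first relation, (P2) lets us replace $A^2_{ac}/p$ by $L_u(ab,ac)/L_u(ab)$. By Bayes' rule, the difference between the two sides is then
$$\frac{\mathbb E[\,Q(\{ab,ac\})-Q(\{ab\})\mid\mathcal H_u]}{\mathbb E[L_u(ab)\mid\mathcal H_u]},\qquad Q(F)=\operatorname{avg}_c\Big(L_u(F\cup bc)-\frac{\bar L_t^b(F\cup bc)}{\bar L_t^b(F)}L_u(F)\Big).$$
Here $L_u=r_{a,u}r_{b,t}r_{c,t}$. We make three replacements in $\mathbb E[Q(F)\mid\mathcal H_u]$:

1. Replace $r_{c,t}$ by $\hat r_c$, using Lemma 4 with $B=\{a,b\}$.
2. Replace $r_{b,t}$ by $\hat r_b^\star$, using (3) and $\mathcal H_t\subseteq\mathcal C_t^\star(b,\{a\})$.
3. Replace $\bar L_t^b$ by the product in (4).

The result is exactly zero, because adding $bc$ does not affect the factors of $a$. The second relation follows in the same way, with $\bar L_t$ and $\hat r_b$, since $\mathcal P_t^a\subseteq\mathcal C_t(b,\{a\})$.

*Step 3: bounding $Z$.* Reveal the messages one at a time, placing $a$ and $b$ first in their steps.

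A message from $v\notin\{a,b\}$ changes $\Lambda$ by $O(1/N)$. Its likelihood depends on the unrevealed variables only through $A^2_{av}$ and $A^2_{bv}$. By (P3) and (P4), it changes $Z$ by $O(p)$. All these messages together contribute $O(RNp^2)=O(R\eta)$ to the second moment of $Z_{3R}$.

Now consider the message of $a$ in step $t+1$. By (6), its increment is
$$Z_u-Z_t\approx\mathbb E^{ab}[\tilde X_t^a\mid\mathcal H_u]-\mathbb E^{ab}[\tilde X_t^a\mid\mathcal H_t].$$
The $\mathbb P^{ab}$-norm of the right side can only grow if $\mathcal H_u$ is replaced by $\mathcal H_{t+1}$. By Lemma 1, the messages of $a$ contribute $O(\ell^2[\tilde X^a]^2+R\eta)$. The messages of $b$ are symmetric. With (5), we obtain
$$\operatorname{avg}_{a,b}\|Z_{3R}\|^2\lesssim\ell^2\iota/D.\tag{7}$$

*Step 4: bounding $Y$.* The second relation in (6) gives
$$Y_t^a\approx\mathbb E^{ab}[Z_{3R}\mid\mathcal P_t^a]+X_t^a-\mathbb E^{ab}[X_t^a\mid\mathcal P_t^a].$$
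The first term is a martingale. Lemma 1 therefore gives $[Y^a]^2\lesssim\|Z_{3R}\|^2+\ell^2[X^a]^2+R\eta$. The same holds for $Y^b$, defined by exchanging $a$ and $b$. Expanding the definitions shows that
$$Y_t(ab)=Y_t^a+Y_t^b-\mathbb E^{ab}[\Lambda_t\mid\mathcal P_t].$$
The last term is the martingale $\mathbb E^{ab}[Z_{3R}\mid\mathcal P_t]$. The lemma now follows from (5) and (7). ∎

### 5.5 Effect of a Triangle

We can now treat the whole triangle. Let
$$\lambda_t(\Delta)=\sum_{F\subseteq\Delta}(-1)^{3-|F|}L_t(F).$$

**Theorem 2.** *In the setting of this section,*
$$\big\|\mathbb E[\operatorname{avg}_{a,b,c}\lambda_{3R}(\Delta)\mid\pi]\big\|^2\lesssim\frac{\ell^4\,\iota}{ND^2}.$$

*Proof.* Give each active node an independent uniform label $\zeta_v\in\{0,2\}$, and put $\zeta_\Delta=\zeta_a\zeta_b\zeta_c$. Let $\mathcal F_t$ be generated by $\mathcal P_t$, the labels, the whole first layer, and all layer variables at nodes with label zero. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Then
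$$J_t=\mathbb E_t[\operatorname{avg}_{a,b,c}\zeta_\Delta\lambda_t(\Delta)]$$
is a martingale with $J_0=0$. Since $\mathbb E\zeta_\Delta=1$, the quantity in the theorem is at most $\|J_{3R}\|^2$.

*Decomposition.* For $u\in\{t,t+1\}$, write $\lambda_u(\Delta)=\rho_{t,u}(\Delta)+\sum_{F\subsetneq\Delta}\omega_t(\Delta,F)L_u(F)$, where
$$\rho_{t,u}(\Delta)=\bar L_t(\Delta)\sum_{F\subseteq\Delta}(-1)^{3-|F|}\frac{L_u(F)}{\bar L_t(F)},\qquad \omega_t(\Delta,F)=(-1)^{3-|F|}\Big(1-\frac{\bar L_t(\Delta)}{\bar L_t(F)}\Big).$$
Define
$$\Gamma_{t,u}=\operatorname{avg}_{a,b,c}\zeta_\Delta\rho_{t,u}(\Delta),\qquad \Psi_t(A)=\operatorname{avg}_{a,b,c}\zeta_\Delta\sum_{F\subsetneq\Delta}\omega_t(\Delta,F)\prod_{e\in F}\frac{A_e}p.$$
If $\zeta_\Delta\ne0$, the second layer of $\Delta$ is unrevealed. So (P2) gives $J_u=\mathbb E_u[\Gamma_{t,u}+\Psi_t(A^2)]$.

Let $\Gamma'_t$ be $\Gamma_{t,t}$ with every $\zeta_v$ replaced by $2-\zeta_v$. Apart from $\mathcal P_t$ and the labels, it involves only the lists of nodes with label zero. Thus $\Gamma'_t$ is $\mathcal F_t$-measurable, as is $\Psi_t(A^1)$. With $X_t=\Psi_t(A^2)-\Psi_t(A^1)$, we obtain
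$$J_{t+1}-J_t=\mathbb E_{t+1}[\Gamma_{t,t+1}-\Gamma_{t,t}]+(\mathbb E_{t+1}-\mathbb E_t)[\Gamma_{t,t}-\Gamma'_t]+(\mathbb E_{t+1}-\mathbb E_t)X_t.\tag{8}$$

*The first two terms.* Fix the labels and an active node $a$ of any part. Suppose that $u=t$, or that $u=t+1$ and $a$ speaks in step $t+1$. Then
$$\operatorname{avg}_{b,c}\zeta_b\zeta_c\,\rho_{t,u}(\Delta)\approx0.\tag{9}$$
To see this, apply Lemma 4 for each fixed $c$ to replace $r_{b,t}$ by $\hat r_b$, and then for each fixed $b$ to replace $r_{c,t}$ by $\hat r_c$. After using (4), the sum over $F$ becomes $\sum_F(-1)^{3-|F|}r_{a,u}(F)/\hat r_a(F)$. It vanishes, because the ratio does not depend on whether $bc\in F$.

The difference $\Gamma_{t,t+1}-\Gamma_{t,t}$ is an average of $N$ terms, one for each active speaker. Given $\mathcal P_t$, the layers and the labels, these terms are independent and have mean zero by (P1). Each has squared norm $O(\eta)$ by (9). So the first term of (8) has squared norm $O(\eta/N)$.

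Given everything except the labels, $\Gamma_{t,t}$ and $\Gamma_t'$ have the same distribution. By (9), changing one label changes $\Gamma_{t,t}$ by a quantity of squared norm $O(\eta/N^2)$. The Efron–Stein inequality bounds the squared norm of the second term by $O(\eta/N)$. Over all steps, the first two terms contribute $O(R\eta/N)=O(\iota/(ND^2))$.

*The third term.* Condition on $\mathcal P_{3R}$, the labels, and all sums $A_e^1+A_e^2$. On active pairs with sum one, the variables $A_e^2$ are independent fair bits, and $A^1$ has the same distribution as $A^2$ on active pairs. The function $\Psi_t$ is multilinear. By the Efron–Stein inequality and then (P3),
$$\|X_{t'}-X_t\|^2\lesssim p\sum_e\big\|\partial_e\Psi_{t'}(A^2)-\partial_e\Psi_t(A^2)\big\|^2,$$
where $e$ ranges over the $3N^2$ active pairs from different parts. In the notation of Section 5.4,
$$\partial_{ab}\Psi_t(A^2)=\frac{\zeta_a\zeta_b}{N^2p}\Big(Y_t(ab)+\operatorname{avg}_c(\zeta_c-1)y_t(c)\Big).$$

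The terms of the last average are orthogonal. By (P3), its increment from $t$ to $t'$ has squared norm at most a constant times
$$\frac1N+\frac1D\operatorname{avg}_c\Big(\|w_{t'}(a;bc)-w_t(a;bc)\|^2+\|w_{t'}(b;ac)-w_t(b;ac)\|^2\Big).$$
We have $X_0=0$. Lemmas 5 and 6 now give
$$[X]^2\lesssim\frac{pN^2}{(N^2p)^2}\Big(\frac{\ell^2\iota}D+\frac RN\Big)\lesssim\frac{\ell^2\iota}{ND^2}.$$
By Lemma 1, the third terms of (8) contribute $O(\ell^4\iota/(ND^2))$. The increments of $J$ are orthogonal, so summing their squared norms completes the proof. ∎

## 6 Use Case: Lower Bounds for Triangle Counting

We keep the parameters of Section 5, and assume $C_0\log n\le d\le(n/R)^{1/5}$, where $n\ge2$ and $C_0$ is a sufficiently large absolute constant. In particular, $d$ and $n$ are large.

### 6.1 Hard Instances

A *gadget* chooses one uniform node from each of $V_1,V_2,V_3$. An *odd* gadget is a uniformly random subset of odd size of the three pairs among these nodes. An *even* gadget is a uniformly random subset of even size. An odd gadget is a triangle with probability $1/4$, and an even gadget never is. Our instances are unions of the two layers with independent gadgets.

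**Lemma 7.** *With $M\le N^{4/5}$ gadgets of any types, the graph belongs to $\mathcal G_{n,d}$ with probability at least $1-1/n$. Suppose also that $M/D^3$ exceeds a sufficiently large constant. If all gadgets are odd, then $T(G)\ge M/5$ with probability at least $0.99$. If all are even, then $T(G)\le M/10$ with probability at least $0.99$.*

*Proof.* The degree of a node in the layers has mean at most $8D=0.4d$. By the Chernoff bound, it exceeds $0.8d$ with probability at most $n^{-3}$. A node is chosen by more than ten gadgets with probability at most $(M/2N)^{11}\le N^{-2.2}$. Two nodes have more than five common neighbors in the layers with probability at most $(16\eta)^6=O(N^{-3.6})$. By a union bound, with probability at least $1-1/n$, all degrees are at most $0.8d+20\le d$ and any two nodes have at most $5+40$ common neighbors.

If all gadgets are odd, the number of them that are triangles is binomial with mean $M/4$. Two gadgets choose the same triple with probability at most $M^2/N^3$. This gives the bound in the odd case.

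If all gadgets are even, the three edges of a triangle either come from three independent sources, or two of them come from one gadget. The expected number of sources of a given edge is at most $2p+M/(2N)^2\le3p$. Hence $\mathbb E\,T(G)\le(2N)^3(3p)^3+3pM=O(D^3)$, and Markov's inequality applies. ∎

### 6.2 Lower Bound on the Upload Cost

We now prove the main theorem.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\varepsilon\le1$, $U\ge1$, $n\ge2$ and $C_0\log n\le d\le(n/R)^{1/5}$. For every $R$-round $\varepsilon$-edge locally differentially private mechanism with upload cost at most $U$, there is a graph $G\in\mathcal G_{n,d}$ on which the output $\hat T$ satisfies*
$$(\hat T-T(G))^2\ \ge\ c_0\,\frac{nd^2\,(1+d/U)}{\log_2^4(2R)}$$
*with probability at least $1/3$.*

*Proof.* Put $\beta=\min\{1,U/d\}$ and $M=\lfloor c_1D\sqrt{N/\beta}/\ell^2\rfloor$, where $c_1$ is a small constant. Since $\beta\ge1/d$ and $D^5\le N$, we have $M\le N^{4/5}$. Since $N\ge RD^5$ and $\sqrt R\gtrsim\ell^2$, we have $M\gtrsim c_1D^{7/2}$. Thus Lemma 7 applies when $C_0$ is large enough.

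Let $\mathcal D_i$ be the instance with $i$ odd and $M-i$ even gadgets. To compare $\mathcal D_{i-1}$ with $\mathcal D_i$, fix the public string and the union $G^0$ of their $M-1$ common gadgets. We are then in the setting of Section 5. A uniform active triangle is a uniform triangle, independent of $G$ and $\pi$. The difference of the two transcript distributions therefore has density
$$\tfrac14\,\mathbb E[\operatorname{avg}_{a,b,c}\lambda_{3R}(\Delta)\mid\pi]$$
with respect to the distribution of $\pi$ in that setting. By Theorem 2, their total variation distance is $O(\ell^2\sqrt{\iota/N}/D)$.

We next average $\iota$ over $G^0$ and the public string. Revealing whether $G\in\mathcal G_{n,d}$ costs at most one bit. On this event, the transcript has conditional entropy at most $nU$ bits, by Definition 2 and prefix-freeness. Outside the event, $G$ has entropy at most $n^2$ bits, and this happens with probability at most $1/n$. So the average of $I(G;\pi)$ is at most $n(U+2)$, and $\mathbb E\,\iota\lesssim\beta$.

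By Jensen's inequality and the triangle inequality, the server's views under $\mathcal D_0$ and $\mathcal D_M$ have total variation distance $O(M\ell^2\sqrt{\beta/N}/D)=O(c_1)$. We choose $c_1$ so that this is at most $1/4$.

Suppose that $|\hat T-T(G)|<M/20$ with probability more than $2/3$ on every graph of $\mathcal G_{n,d}$. By Lemma 7, the event $\hat T\ge3M/20$ then has probability at least $2/3-0.02$ under $\mathcal D_M$ and at most $1/3+0.02$ under $\mathcal D_0$. This is a contradiction. The theorem follows because $M^2\gtrsim nd^2/(\beta\ell^4)$ and $1/\beta\ge(1+d/U)/2$. ∎

Taking $k=U-O(1)$ in Theorem 1 gives the matching upper bound.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$ and $R\ge2$. If $C_0\log n\le d\le(n/R)^{1/5}$ and $U$ exceeds an absolute constant, the optimal worst-case mean squared error on $\mathcal G_{n,d}$ with upload cost $U$ is $\Theta(nd^2(1+d/U))$.*

The following example shows that privacy is essential to Theorem 3.

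**Example 1.** Without privacy, let each non-isolated user $j$ announce her degree $d_j$ and one uniformly random neighbor $l_j$. User $i$ then announces the sum of $d_j$ over those neighbors $j$ for which $l_j$ is also her neighbor. These reports add up to $\sum_jd_jc_{j\,l_j}$, which has mean $6T(G)$ and variance $O(nd^2)$ on $\mathcal G_{n,d}$. The upload cost is $O(\log n)$. In the range of Theorem 3, every private two-round mechanism with this upload cost has mean squared error $\Omega(nd^3/\log n)$.

### 6.3 Limits of Amplification by Subsampling

The same proof applies when the publication step is limited by its sampling rate instead of its length.

**Definition 3.** A mechanism is *$(s,U)$-sampled* if it has the following form.

1. Each user secretly draws a set of positions of her adjacency vector, independently of the graph. For every public string, each position is drawn with probability at most $1/s$.
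2. In some initial rounds, her messages may have any length, but depend on her list only through these positions.
3. The remaining rounds may use the whole lists, and have upload cost at most $U$.

Privacy is required only in the sense of Definition 1, so any amplification from the secret sample is allowed. GroupRR has this form when its degree reports are sent after the publication and its real-valued reports are encoded in $U$ bits.

**Theorem 4.** *Under the assumptions of Theorem 3 on $\varepsilon,U,n,d$ and $R$, every $(s,U)$-sampled, $R$-round, $\varepsilon$-edge locally differentially private mechanism has mean squared error*
$$\Omega\!\left(\frac{nd^2\min\{s/\varepsilon,\ d/U\}}{\log^4(2R)}\right)$$
*on some graph of $\mathcal G_{n,d}$.*

*Proof.* Fix $G^0$ and the public string, and let $\pi'$ be the transcript of the initial rounds. Let $P_1$ and $P_0$ be its distributions with and without an edge $e$, all other edges being fixed. Their likelihood ratio lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Their total variation distance is at most $2/s$, because the two executions agree unless an endpoint samples $e$. Hence
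$$\mathrm{KL}(P_1\|P_0)\le\sum_{\pi'}\big(P_1(\pi')-P_0(\pi')\big)\ln\frac{P_1(\pi')}{P_0(\pi')}\le\frac{8\varepsilon}s .$$

The edge indicators of $G$ are independent, and each one that is not fixed equals one with probability at most $2p$. Therefore
$$I(G;\pi')\le\sum_eI\big(\mathbf 1[e\in G];\pi'\mid G\setminus e\big)\le12N^2\cdot2p\cdot\frac{8\varepsilon}s\lesssim\frac{ND\varepsilon}s .$$
As before, the remaining rounds add at most $n(U+2)$ on average. The proof of Theorem 3 now applies with $\beta=\min\{1,\varepsilon/s+U/d\}$. ∎

## 7 Conclusion

On graphs with a bounded number of common neighbors and $C_0\log n\le d\le(n/R)^{1/5}$, we determined the trade-off between upload and error for triangle counting, at a fixed pure privacy budget and a constant number of rounds. Every factor saved below $d$ bits per user, down to a constant number of bits, is paid for by the same factor in mean squared error. The linear growth of variance in GroupRR thus reflects a limit of the problem itself.

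Three questions remain open. We do not know whether the factor $\log^4(2R)$ can be removed. Our proof does not cover larger degrees or approximate privacy. Finally, Theorem 3 also applies to the class of all graphs of maximum degree $d$, but we have no matching mechanism when pairs of nodes may have many common neighbors.
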